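\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\bd}{\breve{d}}

\begin{document}

\title{\bf A Short Proof of the Toli\'c--Hirche Theorem on Stabilizing Transmission Intervals for Delayed Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Toli\'c and Hirche gave conditions on the transmission interval under which a nonlinear networked control system with bounded time-varying delays is $\Lp$-stable with bias. They assume a Uniformly Globally Exponentially Stable (UGES) protocol, an $\Lp$-stable nominal system and a linear growth bound on the network-induced error. We give a short proof of their theorem for every $p\in[1,\infty]$ and every transmission interval that it admits, with gain and bias no larger than theirs. The error is bounded by an explicit convolution, and this bound is verified by one integration from the latest transmission. Two requirements that the original proof uses tacitly are made explicit, and neither can be omitted. Noise must perturb the protocol's Lyapunov inequality additively, as it does for Round Robin (RR) and Try-Once-Discard (TOD). The growth bound must carry over to solutions, as it does for continuous error dynamics. The same proof covers growth bounds with several delays.}
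\end{abstract}

\section{Introduction}

In a Networked Control System (NCS), the plant and controller exchange data at discrete instants, and a scheduling protocol decides which link transmits. One then asks for the Maximally Allowable Transmission Interval (MATI) that preserves stability. Ne\v{s}i\'c and Teel \cite{NT} bound it by viewing the NCS as a feedback loop between a nominal system and an error system. Heemels et al.\ \cite{HTWN} allow for delays shorter than the transmission intervals. Toli\'c and Hirche \cite[Theorem 2]{TH} treat longer and time-varying delays, together with noisy data. Later work of Toli\'c \cite{T} covers discrete and distributed delays by means of Lyapunov--Krasovskii functionals, under a different set of hypotheses.

In this article, we simplify the proof of \cite[Theorem 2]{TH}. The original proof, which is the only one we know, has five stages. First, a scalar impulsive delay equation is shown to be exponentially stable by a Razumikhin induction containing two arguments by contradiction. Second, inputs are added through the fundamental-matrix representation of \cite{ABB}. Third, the $\Lp$-gain is obtained from Young's inequality and Riesz--Thorin interpolation. Fourth, a comparison lemma for impulsive delayed systems transfers this gain to the error system. Fifth, the loop is closed by the small-gain computation. We keep the fifth stage and replace the first four with one pointwise estimate. Besides standard facts on Lipschitz functions, the only result we quote is Young's inequality $\|k*u\|_p\le\|k\|_1\|u\|_p$.

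Several ingredients have precedents. The passage to a scalar inequality and the small-gain computation are those of \cite{NT,TH}. Exponential majorants for inequalities with a delayed supremum go back to Halanay \cite{H}, and impulsive versions appear in \cite{YX,LB}. Replacing Razumikhin arguments with a contraction along trajectories is the approach of Mazenc and Malisoff \cite{MM}. Absorbing a supremum into the left-hand side is standard for retarded Gronwall inequalities (see, e.g., \cite[Theorem 3.1]{LL}), and integrating from the latest impulse is the usual step in inductive proofs such as those of \cite{Z}. What we add is a kernel that stays constant for one transmission interval before it decays. With this kernel, the contraction closes in one step and attains the gain that \cite{TH} requires.

Under the standing assumption of Section \ref{sec:problem}, which spells out the noise and regularity requirements used in \cite{TH}, our contributions are: a) a short proof of \cite[Theorem 2]{TH} with no loss in the constants; b) a bias that does not depend on the minimal time between transmissions; and c) a weaker condition on the transmission interval, which also applies to growth bounds with several bounded delays.

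Section \ref{sec:prelim} fixes the notation and Section \ref{sec:problem} describes the NCS. The results are stated in Section \ref{sec:method} and illustrated in Section \ref{sec:example}. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $(x,y)$ for stacked vectors, $\|\cdot\|$ for the Euclidean norm, and $\|f[t_0,t]\|_p$ for the $\Lp$-norm of $f$ on $[t_0,t]$. The history of a signal $\chi$ is $\chi_t(\theta):=\chi(t+\theta)$, $\theta\in[-\overline d,0]$, where $\overline d$ bounds every delay that occurs. Histories are piecewise continuous, and $\|\chi_t\|$ is the supremum norm.

\subsection{Impulsive Delayed Systems}

Our systems start at $t_0$, jump at instants $t_1<t_2<\cdots$ later than $t_0$, and obey a delay differential equation in between. Solutions are right-continuous, have left limits $\chi(t^-)$ and are absolutely continuous between jumps. As in \cite{TH}, they are assumed to exist for all $t\ge t_0$. Inputs are locally in $\Lp$.

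\begin{definition}[\cite{TH}]
A system with state $\chi$ is $\Lp$-stable from $\omega$ to $y$ with gain $\gamma\ge0$ and constant bias $b\ge0$ if there is $K\ge0$ such that all solutions satisfy
\[
\|y[t_0,t]\|_p\le K\|\chi_{t_0}\|+\gamma\|\omega[t_0,t]\|_p+\|b[t_0,t]\|_p,\qquad t\ge t_0 .
\]
\end{definition}

\section{Problem Formulation}\label{sec:problem}

Let $x$ collect the plant and controller states, let $e$ be the network-induced error, and let $\omega$ be the disturbance. The closed loop of \cite{TH} is
\begin{equation}\label{eq:ncs}
\begin{aligned}
\dot x&=f(t,x_t,e,\omega), &\qquad x(t_i)&=x(t_i^-),\\
\dot e&=g(t,x_t,e_t,\omega_t), & e(t_i)&=h(t_i,e(t_i^-)),\qquad i\ge1 .
\end{aligned}
\end{equation}
Here $h(t_i,e)=h_0(t_i,e)+\nu(t_i)$, where $h_0$ is the protocol and $\nu$ is the noise in the transmitting link, with $\|\nu(t_i)\|\le K_\nu$.

\begin{definition}[\cite{NT}]\label{def:uges}
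The protocol is UGES if there are locally Lipschitz functions $W(i,\cdot)$ and constants $\ua,\oa>0$, $\rho\in[0,1)$ such that, for all $i$ and $e$,
\begin{enumerate}[(i)]
\item $\ua\|e\|\le W(i,e)\le\oa\|e\|$, and
\item $W(i+1,h_0(t_i,e))\le\rho W(i,e)$.
\end{enumerate}
\end{definition}

Along a solution, $W$ also denotes the signal equal to $W(i,e(t))$ on $[t_{i-1},t_i)$, and to $W(1,e(t))$ before $t_0$.

\begin{assumption}\label{as}
The protocol is UGES, and
\begin{enumerate}
\item[(A1)] $0<\varepsilon\le t_{i+1}-t_i\le\tau$ for all $i\ge0$;
\item[(A2)] $W(i+1,h(t_i,e))\le\rho W(i,e)+\oa K_\nu$ for all $i\ge1$ and all $e$;
\item[(A3)] $g$ is continuous in its argument $e_t$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:as}
Items (A2) and (A3) are not listed in \cite[Theorem 2]{TH}, but they correspond to two steps of its proof. That proof asserts (A2) as a consequence of (ii). This is correct if $K_\nu=0$ or if each $W(i,\cdot)$ is a norm, as for RR and TOD. That proof also takes $g$ to be sufficiently regular and applies a gradient bound, valid for almost every $e$, along solutions. We use (A3) for this step alone, so (A3) is not needed if the bound is imposed along solutions. The last part of the Appendix shows that the theorem becomes false if either item is simply deleted.
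\end{remark}

\begin{problem}
Under Assumption \ref{as}, show that the transmission intervals $\tau$ admitted by \cite[Theorem 2]{TH} make \eqref{eq:ncs} $\Lp$-stable with bias.
\end{problem}

\section{Methodology}\label{sec:method}

\subsection{$\Lp$-Stability with Bias for a Scalar Impulsive Delay Inequality}

Fix $a,\bd\ge0$, $c\in[0,1)$ and $\tau>0$. The conditions of \cite{TH} involve constants $r,\lambda>0$ and $M>1$. Put $\lambda_1:=a^2/r$. Put $\lambda_2:=c^2$ if $c\ne0$, and let $\lambda_2\in(0,1)$ be arbitrary if $c=0$. The conditions read
\begin{enumerate}[(I)]
\item $\tau\big(\lambda+r+\lambda_1M\E^{-\lambda\tau}\big)<\ln M$,
\item $\tau\big(\lambda+r+\frac{\lambda_1}{\lambda_2}\E^{\lambda\bd}\big)<-\ln\lambda_2$.
\end{enumerate}
We need only the following consequence of them.

\begin{lemma}\label{lem}
If (I) and (II) hold and $\mu:=\lambda/2$, then
\begin{equation}\label{eq:C}
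c+a\tau\E^{\mu\bd}\le\E^{-\mu\tau}
\end{equation}
and $\E^{\mu\tau}<(1-a\tau)\sqrt M$.
\end{lemma}

Let the jump instants satisfy (A1). Consider a bounded function $\xi:[t_0-\bd,T]\to[0,\infty)$ that, from $t_0$ on, is right-continuous and absolutely continuous between jumps. Suppose that, on $[t_0,T]$,
\begin{subequations}\label{eq:scalar}
\begin{align}
\dot\xi(t)&\le a\sup_{[t-\bd,t]}\xi+u(t)&&\text{for almost all }t,\label{eq:flow}\\
\xi(t_i)&\le c\,\xi(t_i^-)+\kappa&&\text{for }i\ge1,\label{eq:jump}
\end{align}
\end{subequations}
where $u\ge0$ is integrable and $\kappa\ge0$. Let $\xi_0$ be the supremum of $\xi$ over $[t_0-\bd,t_0]$.

\begin{theorem}\label{thm:scalar}
Suppose that \eqref{eq:C} holds for some $\mu>0$, so that $c+a\tau<1$. Define
\[
m:=\frac1{1-a\tau},\qquad k(s):=m\min\{1,\E^{-\mu(s-\tau)}\}\quad(s\in\R),\qquad b:=\frac{\kappa}{1-c-a\tau}.
\]
Then \eqref{eq:scalar} implies
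\begin{equation}\label{eq:point}
\xi(t)\le k(t-t_0)\,\xi_0+\int_{t_0}^tk(t-s)u(s)\,\mathrm ds+b,\qquad t\in[t_0,T].
\end{equation}
Consequently, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:Lp}
\|\xi[t_0,T]\|_p\le K_W\xi_0+\gamma_W\|u[t_0,T]\|_p+\|b[t_0,T]\|_p,
\end{equation}
where $K_W:=\|k[0,\infty)\|_p$ and $\gamma_W:=\|k[0,\infty)\|_1=m(\tau+1/\mu)$.
\end{theorem}

The two parts of $k$ have separate roles. Input received since the latest transmission has not yet been attenuated. The constant part accounts for it through the identity $1+a\tau m=m$. Older input has been attenuated by that transmission, and \eqref{eq:C} accounts for it.

\subsection{From the Scalar Inequality to MATIs}

The next statement is \cite[Theorem 2]{TH}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold and let $p\in[1,\infty]$. Suppose that there is a continuous vector-valued function $H(x_t,\omega_t)$ with the following properties.
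\begin{enumerate}[(a)]
\item There are $K_H,\gamma_H\ge0$ such that the $x$-subsystem of \eqref{eq:ncs} satisfies
\[
\|H[t_0,t]\|_p\le K_H\|x_{t_0}\|+\gamma_H\|(W,\omega)[t_0,t]\|_p,\qquad t\ge t_0 .
\]
\item There are $L\ge0$ and $d:\R\to[0,\bd]$ such that, for almost all $t$, almost all current values $e=e_t(0)$, all $i$ and all histories,
\begin{equation}\label{eq:b}
\Big\langle\frac{\partial W(i,e)}{\partial e},g(t,x_t,e_t,\omega_t)\Big\rangle\le L\,W\big(i,e(t-d(t))\big)+\|H(x_t,\omega_t)\| .
\end{equation}
\end{enumerate}
Put $a:=L\oa/\ua$ and $c:=\rho$. If (I), (II) and $\frac2\lambda\sqrt M\gamma_H<1$ hold for some $r,\lambda>0$ and $M>1$, then \eqref{eq:ncs} is $\Lp$-stable with bias from $\omega$ to $(H,e)$.
\end{theorem}

\begin{remark}[Constants]
With $\kappa=\oa K_\nu$, the proof gives the gain and bias
\begin{equation}\label{eq:const}
\frac{\gamma_H(1+\gamma_W/\ua)}{1-\gamma_W\gamma_H}\qquad\text{and}\qquad\frac{(\gamma_H+1/\ua)\,b}{1-\gamma_W\gamma_H}.
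\end{equation}
The same expressions appear in \cite{TH}, with $\gamma_W$ and $b$ replaced by the right-hand sides of
\[
\gamma_W<\frac2\lambda\sqrt M,\qquad b\le\frac{\kappa\,\E^{\mu\tau}}{\E^{\mu\tau}-1}\le\frac{\kappa\sqrt M}{\E^{\lambda\varepsilon/2}-1}.
\]
These inequalities follow from Lemma \ref{lem}, so any prescribed gain certified in \cite{TH} is certified here. Moreover, $b$ does not depend on $\varepsilon$.
\end{remark}

The proof uses less than Theorem \ref{thm:main} assumes.

\begin{corollary}\label{cor}
Let Assumption \ref{as}, (a) and (b) hold, with the first term on the right of \eqref{eq:b} replaced by $L\sup_{0\le\theta\le\bd}W(i,e(t-\theta))$. Put $a:=L\oa/\ua$. If some $\mu>0$ satisfies
\begin{equation}\label{eq:new}
\rho+a\tau\E^{\mu\bd}\le\E^{-\mu\tau}\qquad\text{and}\qquad\gamma_H\Big(\tau+\frac1\mu\Big)<1-a\tau,
\end{equation}
then \eqref{eq:ncs} is $\Lp$-stable from $\omega$ to $(H,e)$ with the gain and bias \eqref{eq:const}.
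\end{corollary}

Taking $L=\sum_jL_j$ covers terms $\sum_jL_jW(i,e(t-d_j(t)))$ with $L_j\ge0$ and $0\le d_j(t)\le\bd$. This is the case deferred in \cite[Remark 4]{TH}.

\section{Numerical Example}\label{sec:example}

Consider the first example of \cite{TH} with TOD, zero-order hold and $p=2$. The constants reported there, which we take as given, are $a=2\sqrt2$, $\rho=1/\sqrt2$ and $\gamma_H=26.4601$. Let $\bd=0.02$ and $\tau=0.008$. For $\mu=35$, the two inequalities in \eqref{eq:new} read $0.7527\le0.7558$ and $0.9677<0.9774$ after rounding. Hence, Corollary \ref{cor} admits this $\tau$.

Theorem \ref{thm:main} does not admit it. By Lemma \ref{lem}, its conditions force $\mu\E^{-\mu\tau}>\gamma_H/(1-a\tau)>27$, and hence $\mu>35.5$. Since $r+v^2/r\ge2v$, condition (II) implies $\tau(\mu+4\E^{\mu\bd})<\ln\sqrt2<0.347$. For $\mu>35.5$, the left-hand side exceeds $0.349$. Thus, \eqref{eq:new} is strictly weaker than the original conditions.

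\section{Conclusion}\label{sec:concl}

Under Assumption \ref{as}, the theorem of Toli\'c and Hirche reduces to the convolution bound \eqref{eq:point}, which handles the initial condition, the input and the noise together. Only an upper bound on the delays enters this estimate. We do not claim that the resulting transmission intervals are optimal.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
For $v\ge0$ and $w>0$ we have $2v\le r+v^2/r$ and $\ln w\le w-1$. Therefore,
\[
\tau(r+v^2/r)<2\ln w\quad\Longrightarrow\quad\tau v<w-1 .
\]
Condition (I) is the premise with $w=\sqrt M\E^{-\mu\tau}$ and $v=aw$. It gives $\E^{\mu\tau}<(1-a\tau)\sqrt M$. Condition (II) is the premise with $w=\E^{-\mu\tau}/\sqrt{\lambda_2}$ and $v=a\E^{\mu\bd}/\sqrt{\lambda_2}$. It gives $\sqrt{\lambda_2}+a\tau\E^{\mu\bd}<\E^{-\mu\tau}$, and $c\le\sqrt{\lambda_2}$.
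\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar}}

\begin{proof}
Take $t_0=0$ and set $u=0$ on the negative axis. The kernel $k$ is nonincreasing, equals $m$ on $(-\infty,\tau]$, and satisfies $k(s-\theta)\le\E^{\mu\theta}k(s)$ for $\theta\ge0$. Hence, \eqref{eq:C} gives
\begin{equation}\label{eq:kernel}
c\,k(s-\tau)+a\tau\,k(s-\tau-\bd)\le k(s),\qquad s\in\R .
\end{equation}
Define the continuous function
\[
Y(t):=k(t)\xi_0+\int_{-\infty}^tk(t-s)u(s)\,\mathrm ds,
\]
and let $D\ge0$ be the least constant such that $\xi\le Y+D$ on $[-\bd,T]$. It is finite because $\xi$ is bounded. We must show that $D\le b$.

Fix $t\in[0,T]$ and choose $i\ge0$ with $t_i\le t<t_{i+1}$, so that $t_i\ge t-\tau$. Split the input at $t_i$ by setting
\[
P(\sigma):=k(\sigma)\xi_0+\int_0^{t_i}k(\sigma-s)u(s)\,\mathrm ds\quad(\sigma\in\R),\qquad U:=\int_{t_i}^tu(s)\,\mathrm ds .
\]
As a nonnegative combination of translates of $k$, the function $P$ is nonincreasing and satisfies \eqref{eq:kernel} in place of $k$. Since $k=m$ on $(-\infty,\tau]$,
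\[
Y(t_i)=P(t_i),\qquad Y(t)=P(t)+mU,\qquad Y(\sigma)\le P(\sigma)+mU\quad(\sigma\le t).
\]
In particular, $\xi\le P(t-\tau-\bd)+mU+D$ on $[t_i-\bd,t]$. Integrating \eqref{eq:flow} over $[t_i,t]$ and using $1+a\tau m=m$, we obtain
\begin{equation}\label{eq:step}
\xi(t)\le\big[\xi(t_i)+a\tau P(t-\tau-\bd)\big]+mU+a\tau D .
\end{equation}
The bracket is at most $P(t)+cD+\kappa$. For $i\ge1$, this follows from \eqref{eq:kernel} for $P$, because \eqref{eq:jump} gives
\[
\xi(t_i)\le c\,(Y(t_i)+D)+\kappa\le c\,P(t-\tau)+cD+\kappa .
\]
For $i=0$, the bracket is at most $\xi_0+a\tau m\xi_0=m\xi_0=P(t)$. Thus, \eqref{eq:step} yields
\[
\xi(t)\le Y(t)+(c+a\tau)D+\kappa .
\]
This also holds for $t\in[-\bd,0)$, where $\xi\le\xi_0\le Y$. By minimality, $D\le(c+a\tau)D+\kappa$, that is, $D\le b$. This proves \eqref{eq:point}. The triangle inequality and Young's inequality then give \eqref{eq:Lp}.
\end{proof}

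\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}
In the setting of Theorem \ref{thm:main}, Lemma \ref{lem} gives \eqref{eq:C} and $\gamma_W=m(1+\mu\tau)/\mu\le m\E^{\mu\tau}/\mu<\frac2\lambda\sqrt M$. Hence, $\gamma_W\gamma_H<1$. In Corollary \ref{cor}, these two facts are the hypothesis \eqref{eq:new}.

Fix a solution and $T\ge t_0$. Let $\xi$ be the signal $W$ and put $u(t):=\|H(x_t,\omega_t)\|$. On $[t_0-\bd,T]$ the function $\xi$ is bounded, and it is absolutely continuous between jumps because $W(i,\cdot)$ is locally Lipschitz. By (a), $u$ belongs to $\Lp[t_0,T]$ and is therefore integrable. Item (A2) gives \eqref{eq:jump} with $\kappa=\oa K_\nu$.

Let $R(t)$ be the right-hand side of \eqref{eq:b} along the solution. Then $\dot\xi\le R$ almost everywhere, by the following standard argument. Fix $t\in(t_{i-1},t_i)$ at which \eqref{eq:b} applies, $\dot\xi(t)$ exists and $\dot e(t)=v:=g(t,x_t,e_t,\omega_t)$. Let $\eta>0$, and apply \eqref{eq:b} to the shifted histories $e_t+\zeta-e(t)$. By (A3) and the local Lipschitz property of $W(i,\cdot)$, we get $\langle\partial W(i,\zeta)/\partial\zeta,v\rangle\le R(t)+\eta$ for almost all $\zeta$ near $e(t)$. Integration along lines parallel to $v$ gives $W(i,\zeta+sv)-W(i,\zeta)\le s(R(t)+\eta)$ for small $s>0$ and almost all $\zeta$ near $e(t)$. By continuity, this holds at $\zeta=e(t)$. Since $e(t+s)=e(t)+sv+o(s)$ and $\eta$ is arbitrary, $\dot\xi(t)\le R(t)$.

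Property (i) gives $W(i,\cdot)\le(\oa/\ua)W(j,\cdot)$ for all $i,j$. Hence, in both settings $R(t)\le a\sup_{[t-\bd,t]}\xi+u(t)$, and \eqref{eq:flow} holds.

We may now insert (a) into \eqref{eq:Lp}. With all $\Lp$-norms taken over $[t_0,T]$, and since $\|\xi\|_p$ is finite,
\[
(1-\gamma_W\gamma_H)\|\xi\|_p\le\oa K_W\|e_{t_0}\|+\gamma_WK_H\|x_{t_0}\|+\gamma_W\gamma_H\|\omega\|_p+\|b\|_p .
\]
Furthermore, (a) and (i) give
\[
\|(H,e)\|_p\le K_H\|x_{t_0}\|+\gamma_H\|\omega\|_p+(\gamma_H+1/\ua)\|\xi\|_p .
\]
Substituting the first inequality into the second proves $\Lp$-stability with the gain and bias \eqref{eq:const}.
\end{proof}

\subsection{Examples for Remark \ref{rem:as}}

These examples play no part in the proofs above. Both have two scalar links, no delay and $t_i=i\tau$. The transmitted output is identically zero, so $e=(e_1,e_2)$ is the received signal and $g$ is the estimator. We take $H\equiv0$. Then (a) holds with $K_H=\gamma_H=0$, and the conditions on $\tau$ in Theorem \ref{thm:main} hold for all small $\tau$.

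\emph{Without (A2).} Let $S:=\{1\}\times[1,\infty)$. The protocol serves link 1 if $e\in S$, and otherwise serves a link with the largest $|e_j|$. Put
\[
W(e):=(1+\varphi(e))\|e\|,\qquad\varphi(e):=\max\{0,1-\operatorname{dist}(e,S)\}.
\]
Noise-free jumps land on the coordinate axes, where $\varphi=0$, whereas $\varphi=1$ on $S$. Hence, the protocol is UGES with $\ua=1$, $\oa=2$ and $\rho=1/\sqrt2$. Since $\varphi$ is $1$-Lipschitz and $\partial\varphi/\partial e_2$ vanishes outside the unit disc centered at $(1,1)$, we have $|\partial W/\partial e_2|\le5$ almost everywhere. Thus, $g=(0,e_2)$ satisfies (A3), and (b) holds with $L=5$. If the noise in the served link equals $1$, then $e(t)=(1,\E^t)$ is a solution. Its exponential growth rules out $\Lp$-stability with bias for every $p$.

\emph{Without (A3).} Take TOD with $W(e)=\|e\|$ and $K_\nu=0$. Let $g=(0,t)$ if $e_1=0$, and $g=0$ otherwise. The line $e_1=0$ has measure zero, so (b) holds with $L=0$. However, $e(t)=(0,(t^2-t_i^2)/2)$ on $[t_i,t_{i+1})$ is a solution. Its $\Lp$-norm on $[0,T]$ is of order $T^{1+1/p}$, while a constant bias contributes only order $T^{1/p}$.

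\end{document}
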